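\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Os}{\mathrm{O}}
\newcommand{\Oc}{\mathrm{O}^{\mathsf{c}}}
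\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\begin{document}

\title{An exact criterion for the robustness of Bayesian heavy-tailed linear regression against outliers of arbitrary leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heavy-tailed Bayesian linear regressions are known to reject outliers, wholly or partially, when the outlying responses diverge and the covariates stay fixed. They are also known to fail against some leverage points. In this paper, we find the exact boundary between the two situations. The error density is regularly varying, possibly with log-Pareto tails, and the prior belongs to a class containing the normal--inverse-gamma distributions. The outliers may move in any way, in both the response and the covariates. We define an explicit index $\Delta$ from ridge fits to at most $p$ outliers, where $p$ is the number of coefficients. The posterior converges to the usual robust limit if and only if $\Delta \to 0$, and it becomes singular to that limit if and only if $\Delta \to \infty$. We deduce the exact number of outliers and the exact amount of leverage that the model tolerates, and a criterion for the convergence of moments. For Student's $t$ errors, we determine the total variation distance to the limit up to constant factors, uniformly in the positions of the outliers. The results rest on a two-sided bound on the marginal likelihood, proved by a maximal-volume argument.
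\end{abstract}

\section{Introduction}\label{sec:intro}

A method is robust against outliers when a few aberrant observations cannot dictate its conclusions. The standard Bayesian way to make a linear regression robust is to give the errors heavy tails. An example shows that the resulting protection depends on where the outliers lie in the covariate space. Take a simple linear regression with $n = 20$ observations, Student's $t$ errors with $4$ degrees of freedom, and the normal--inverse-gamma prior with shape parameter $2$. Give three observations the covariate value $\omega^c$ and the response $\omega$, with $0 \le c < 1$, and let $\omega \to \infty$. For $c = 0$, Theorem 1 of \citet{gagnon2025} shows that the posterior converges. For every other $c$, the normalized likelihood has the same pointwise limit, so one might expect the same conclusion. We will see that it holds exactly when $c < 9/23$, and that for $c > 9/23$ the total variation distance to the expected limit tends to $1$. Log-Pareto tails move the threshold to $21/23$ but do not remove it.

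The difference between fixed and corrupted designs is familiar in the frequentist literature \citep{rousseeuw1987, mizera1999}. The Bayesian theory of \textit{resolution of conflict}, reviewed by \citet{ohagan2012}, began with location and location--scale models \citep{dawid1973, ohagan1979, andrade2011, desgagne2015}. For linear regression, sufficient conditions for convergence were given by \citet{gagnon2020} and \citet{hamura2022} for log-regularly varying errors, by \citet{gagnon2023} for Student's $t$ errors, and by \citet{hamura2024} for contamination models. All these regression results keep the covariates fixed.

Our starting point is Theorem 1 of \citet{gagnon2025}. Let $\Os$ be the set of outliers, with fixed covariates and responses growing linearly in a common parameter. Under a normal--inverse-gamma prior with shape $a$, that theorem gives convergence when $|\Oc| > \alpha|\Os|$ for tails of order $|y|^{-(\alpha+1)}$, and when $|\Oc| \ge |\Os|$ for log-Pareto tails. The author remarks that the first condition can be relaxed to $|\Oc| + 2a > \alpha|\Os|$ and examines its necessity numerically. Recently, \citet{arashi2026} treated multivariate responses diverging at different rates, again with fixed covariates. With one response, their prior is exponential on the precision and independent of the coefficients. They prove convergence when $|\Oc| + 2 > \alpha|\Os|$, and breakdown for outliers of a common size and direction under the reverse strict inequality.

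Less is known when the covariates move. \citet{pena2009} proved that heavy tails do not give robustness against unrestricted contamination, because of leverage points. \citet{pia2026} obtained a negative result for diverging covariates in count regression. We know of no result that identifies which leverage points a heavy-tailed linear regression rejects.

We give a condition that is necessary and sufficient along every sequence of outlier positions in $\re^{p+1}$. No relation between the rates of the outliers is imposed, nor any general-position condition on them. Theorem 1 of \citet{gagnon2025} follows as a special case, with the optimal bound on the number of outliers. We keep from that paper the use of dominated convergence on a set where the outlying residuals are large. On the complement, we replace its prior tail bound by an estimate that is precise enough to have a converse.

Section~\ref{sec:context} sets out the model and assumptions. The results are stated in Section~\ref{sec:result}, the main theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} concludes. The appendices contain two lemmas, the remaining proofs and a sufficient condition for another class of priors.

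One remark on scope is in order. As in the theorem that we improve, $n$, $p$ and the non-outlying data are fixed. We write $A \lesssim B$ when $A \le CB$ for a constant $C$ that may depend on these, on the error density and on the prior, but \emph{never on the outlying data points}. We write $A \asymp B$ when $A \lesssim B \lesssim A$.

\section{Context, model and assumptions}\label{sec:context}

The data are $(\bx_i, y_i) \in \re^p \times \re$, $i = 1, \ldots, n$, and the model is
\[
 Y_i = \bx_i^T\bbeta + \sigma\varepsilon_i, \qquad \bbeta \in \re^p, \quad \sigma > 0,
\]
where the errors are independent with probability density function (PDF) $f$. The prior density $\pi(\bbeta, \sigma)$ may be improper and does not depend on the outliers. A fixed set $\Os \subset \{1, \ldots, n\}$ of size $\ell \ge 1$ indexes the outliers, and $\Oc$ indexes the other observations.

\begin{Assumption}\label{ass:f}
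The PDF $f$ is positive, even, bounded and non-increasing on $[0, \infty)$. There exists $\alpha \ge 0$ such that $f(\lambda r)/f(r) \to \lambda^{-(\alpha+1)}$ as $r \to \infty$, for every $\lambda > 0$.
\end{Assumption}

This is regular variation with an arbitrary slowly varying factor, and it contains both classes of \citet{gagnon2025}. The Student's $t$ with $\nu$ degrees of freedom has $\alpha = \nu$. Densities with log-Pareto tails have $\alpha = 0$ in our notation.

We use the parametrization of \citet{olsen1978}, in which standardized residuals are linear. Set
\[
 t = 1/\sigma, \qquad \btheta = \bbeta/\sigma, \qquad \bu = (t, \btheta) \in H := (0, \infty) \times \re^p, \qquad \bz_i = (y_i, -\bx_i).
\]
Then $(y_i - \bx_i^T\bbeta)/\sigma = \bz_i^T\bu$ and $\mathrm{d}\bbeta \dd\sigma = t^{-p-2}\dd\bu$.

\begin{Assumption}\label{ass:prior}
There exist $N > 0$ and $K > N + p$ such that
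\[
 \pi(\bbeta, \sigma)\prod_{i \in \Oc} f(\bz_i^T\bu) = \sigma^{n-N-p-1}h(\bu),
\]
where $h$ is bounded away from $0$ on bounded subsets of $H$ and $h(\bu) \lesssim (1 + \|\bu\|)^{-K}$.
\end{Assumption}

The number $N$ is the sample size adjusted for the prior, as the following examples show.

\begin{Proposition}\label{prop:examples}
Under Assumption~\ref{ass:f}, Assumption~\ref{ass:prior} holds in the following cases.
\begin{enumerate}
\item[(i)] The prior of $\sigma^2$ is inverse-gamma with shape $a$ and scale $b$, and $\bbeta \mid \sigma \sim \mathcal{N}(\bmu, \sigma^2\bV)$ with $\bV$ positive definite. Then $N = n + 2a$.
\item[(ii)] The prior is $\pi(\bbeta, \sigma) = 1/\sigma$, any $p+1$ of the vectors $\bz_i$, $i \in \Oc$, are linearly independent, and $(\alpha+1)(|\Oc| - p) > n$. Then $N = n - p$.
\end{enumerate}
\end{Proposition}

\begin{proof}
In case (i), $h(\bu)$ is proportional to $\exp\{-bt^2 - (\btheta - t\bmu)^T\bV^{-1}(\btheta - t\bmu)/2\}\prod_{i \in \Oc} f(\bz_i^T\bu)$, and the exponent is a negative definite quadratic form. In case (ii), $h(\bu) = \prod_{i \in \Oc} f(\bz_i^T\bu)$. By compactness, there is $c > 0$ such that, for every $\bu$, at most $p$ indices in $\Oc$ satisfy $|\bz_i^T\bu| < c\|\bu\|$. Hence $h(\bu) \lesssim f(c\|\bu\|)^{|\Oc|-p}$. By regular variation, this is $\lesssim (1 + \|\bu\|)^{-K}$ for any $K < (\alpha+1)(|\Oc| - p)$. In both cases, the lower bound on bounded sets follows because $f$ is positive and monotone.
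\end{proof}

\section{Robustness characterization result}\label{sec:result}

We let the points $(\bx_i, y_i)$, $i \in \Os$, range freely over $\re^{p+1}$. All limits are taken along an arbitrary sequence of such configurations. Let $P$ be the posterior distribution, with density $\pi(\bbeta, \sigma \mid \by)$ and normalizing constant $m(\by)$. The candidate limit $P_\infty$ is the one in \citet{gagnon2025}:
\[
 \pi(\bbeta, \sigma \mid \by_{\Oc}) = \frac{\pi(\bbeta, \sigma)\,\sigma^{\alpha\ell}}{m(\by_{\Oc})}\prod_{i \in \Oc}\frac{1}{\sigma}f\left(\frac{y_i - \bx_i^T\bbeta}{\sigma}\right),
\]
where $m(\by_{\Oc})$ is the normalizing constant. For $\alpha = 0$, this is the posterior without the outliers (whole robustness). For $\alpha > 0$, each outlier leaves a factor $\sigma^\alpha$ (partial robustness).

We also write $P$ and $P_\infty$ for the corresponding laws of $\bu$. Their densities on $H$ are
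\begin{equation}\label{eq:densities}
 \frac{t^{N-1}h(\bu)F(\bu)}{m(\by)} \quad\text{and}\quad \frac{t^{\kappa-1}h(\bu)}{m(\by_{\Oc})}, \qquad\text{where}\quad F(\bu) = \prod_{i \in \Os} f(\bz_i^T\bu), \quad \kappa = N - (\alpha+1)\ell.
\end{equation}
Define
\[
 L_i = (1 + \|\bx_i\|^2)^{1/2}, \qquad \delta = \max_{i \in \Os}\,(1 + y_i^2/L_i^2)^{-1/2}.
\]
Thus $\delta \to 0$ means that $|y_i| \to \infty$ and $\|\bx_i\|/|y_i| \to 0$ for all $i \in \Os$. By Lemma~\ref{lem:f}(iv) in Appendix~\ref{sec:lemmas},
\begin{equation}\label{eq:pointwise}
 \delta \to 0 \quad\Longrightarrow\quad \frac{F(\bu)}{\prod_{i \in \Os} f(y_i)} \to t^{-(\alpha+1)\ell} \quad\text{locally uniformly on } H.
\end{equation}

Our last assumption concerns the number of outliers. The proposition after it shows that it cannot be weakened.

\begin{Assumption}\label{ass:number}
We have $\kappa > 0$.
\end{Assumption}

\begin{Proposition}\label{prop:proper}
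Suppose that Assumptions~\ref{ass:f} and \ref{ass:prior} hold. Then $m(\by) < \infty$ for every configuration, and $m(\by_{\Oc}) < \infty$ if and only if $\kappa > 0$. If $\kappa \le 0$ and $\min_{i \in \Os}\|\bz_i\| \to \infty$, then $P$ has no limit in total variation. If $\kappa \le 0$ and $\delta \to 0$, then $P(A) \to 0$ for every compact $A \subset H$.
\end{Proposition}

\begin{proof}
The integral $\int_H t^{c-1}h\dd\bu$ is finite for $0 < c \le N$ and infinite for $c \le 0$. As $F$ is bounded, the first two claims follow.

Let $\kappa \le 0$ and $\min_i\|\bz_i\| \to \infty$. Along a subsequence, $\bz_i/\|\bz_i\| \to \bv_i$ for every $i \in \Os$, so that $F(\bu)/\prod_i f(\|\bz_i\|) \to \prod_i|\bv_i^T\bu|^{-(\alpha+1)}$ almost everywhere. This limit, multiplied by $t^{N-1}$, is not integrable on $\{\bu \in H : \|\bu\| < 1\}$. Indeed, if every $\bv_i$ equals $(\pm1, \mathbf{0})$, the product is $t^{\kappa-1}$. Otherwise, some hyperplane $\bv_i^T\bu = 0$ crosses that open set, on which all the factors are at least $1$. Fatou's lemma gives $m(\by)/\prod_i f(\|\bz_i\|) \to \infty$. The posterior density thus tends to $0$ almost everywhere along the subsequence, which excludes a limit in total variation. The last claim follows in the same way from \eqref{eq:pointwise} and Fatou's lemma.
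\end{proof}

For the normal--inverse-gamma prior, Assumption~\ref{ass:number} reads $|\Oc| + 2a > \alpha|\Os|$. With log-Pareto tails, it places no restriction on the number of outliers.

We now define the index. For $S \subset \Os$, consider the ridge fit to the points in $S$:
\[
 \bV_S = \Big(\I_p + \sum_{i \in S}\bx_i\bx_i^T\Big)^{-1}, \qquad \bbeta_S = \bV_S\sum_{i \in S}\bx_iy_i, \qquad s_S^2 = 1 + \|\bbeta_S\|^2 + \sum_{i \in S}(y_i - \bx_i^T\bbeta_S)^2.
\]
Measure the distance of the point $j \in \Os$ from this fit by
\[
 d_{j,S} = \left\{(y_j - \bx_j^T\bbeta_S)^2/s_S^2 + \bx_j^T\bV_S\bx_j\right\}^{1/2},
\]
and set
\begin{equation}\label{eq:Delta}
 W_S = \frac{\det(\bV_S)^{1/2}}{s_S^N}\prod_{j \in \Os\setminus S} f(d_{j,S}), \qquad \Delta = \frac{1}{W_\varnothing}\sum_{S \subset \Os,\ 1 \le |S| \le p} W_S.
\end{equation}
In particular, $W_\varnothing = \prod_{j \in \Os} f(\|\bz_j\|)$. The number $W_S$ is the weight of the explanation in which the regression accommodates the outliers in $S$. The index $\Delta$ compares these explanations with the one that accommodates none. Finally, let $\TV = \sup_A|P(A) - P_\infty(A)|$.

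\begin{Theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:f}, \ref{ass:prior} and \ref{ass:number} hold.
\begin{description}
\item[(a)] Uniformly over all configurations, $m(\by) \asymp (1 + \Delta)\prod_{i \in \Os} f(\|\bz_i\|)$.
\item[(b)] Uniformly over all configurations, $\TV \gtrsim \min\{1, \Delta\}$.
\item[(c)] Along any sequence of configurations, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta \to 0$;
\item[(ii)] $\delta \to 0$ and $m(\by)/\prod_{i \in \Os} f(y_i) \to m(\by_{\Oc})$;
\item[(iii)] $\pi(\bbeta, \sigma \mid \by) \to \pi(\bbeta, \sigma \mid \by_{\Oc})$ for all $\bbeta \in \re^p$ and $\sigma > 0$;
\item[(iv)] $\TV \to 0$;
\item[(v)] $P$ converges weakly to $P_\infty$.
\end{enumerate}
\item[(d)] Along any sequence of configurations, $\TV \to 1$ if and only if $\Delta \to \infty$.
\end{description}
\end{Theorem}

Statements (ii), (iii) and (v) contain the three conclusions of Theorem 1 of \citet{gagnon2025}. The first corollary recovers that theorem and determines how far its assumption of fixed covariates can be relaxed.

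\begin{Corollary}\label{cor:leverage}
Suppose that Assumptions~\ref{ass:f}, \ref{ass:prior} and \ref{ass:number} hold.
\begin{description}
\item[(a)] If the covariates stay bounded and $\min_{i \in \Os}|y_i| \to \infty$, then $\Delta \to 0$.
\item[(b)] Suppose that $f(r) \asymp (1+r)^{-(\alpha+1)}\{\log(\mathrm{e}+r)\}^{-\rho}$ on $[0, \infty)$, with $\rho \ge 0$. Uniformly in $1 \le L \le \omega$,
\begin{equation}\label{eq:threshold}
 \sup\left\{\Delta : L_i \le L \text{ and } |y_i| \ge \omega \text{ for all } i \in \Os\right\} \asymp \frac{L^{N-1}\{\log(\mathrm{e}+\omega)\}^{\rho\ell}}{\omega^{\kappa}}.
\end{equation}
This order is attained whenever all outliers coincide, with $L_i = L$ and $|y_i| = \omega$.
\end{description}
\end{Corollary}

Part (b) applies to every density considered by \citet{gagnon2025} in the linear model. Together with Theorem~\ref{thm:main}, it shows that convergence holds uniformly over the configurations in \eqref{eq:threshold}, as $\omega \to \infty$, if and only if
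\[
 L = o\left(\omega^{\kappa/(N-1)}(\log\omega)^{-\rho\ell/(N-1)}\right).
\]
In the example of Section~\ref{sec:intro}, $N = 24$ and $\ell = 3$. Hence $\kappa = 9$ for the Student's $t$ and $\kappa = 21$ for log-Pareto tails, which gives the announced thresholds.

The criterion also depends on the relative positions of the outliers. Take $\Os = \{1, \ldots, \ell\}$ with $\ell \le p$, $y_i = \omega$ and $\bx_i = L\be_i$, where $1 \le L \le \omega$ and $\be_1, \ldots, \be_p$ is the standard basis. For $S \ne \varnothing$, we have $\det\bV_S \asymp L^{-2|S|}$, $s_S \asymp \omega/L$ and $d_{j,S} \asymp L$ for $j \notin S$. Therefore
\[
 W_S/W_\varnothing \asymp L^{N-\ell}\,\omega^{-N}f(\omega)^{-\ell}\,\{Lf(L)\}^{\ell-|S|}.
\]
Since $Lf(L) \to 0$ as $L \to \infty$, the term $S = \Os$ dominates. So subsets of size $p$ cannot be omitted from \eqref{eq:Delta}. Also, $L^{N-\ell}$ replaces the factor $L^{N-1}$ in \eqref{eq:threshold}: these scattered leverage points are rejected more easily than clustered ones.

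Posterior moments obey a criterion of the same form. Write $R = \sigma + \|\bbeta\|$.

\begin{Corollary}\label{cor:moments}
Suppose that Assumptions~\ref{ass:f} and \ref{ass:prior} hold and that $0 < q < \kappa$. Let $\Delta_q$ be defined by \eqref{eq:Delta} with $N - q$ in place of $N$. Uniformly over all configurations, $\E[(1+R)^q \mid \by] \asymp (1 + \Delta_q)/(1 + \Delta)$. Moreover,
\[
 \iint (1+R)^q\,\big|\pi(\bbeta, \sigma \mid \by) - \pi(\bbeta, \sigma \mid \by_{\Oc})\big|\dd\bbeta\dd\sigma \to 0 \quad\Longleftrightarrow\quad \Delta_q \to 0.
\]
Both statements in this equivalence hold in the setting of Corollary~\ref{cor:leverage}(a).
\end{Corollary}

With bounded covariates, the posterior means of $\bbeta$ and $\sigma$ therefore converge as soon as $\kappa > 1$. This covers the case $\nu = 10$ in Figure 2(a) of \citet{gagnon2025}, which is treated there as borderline and has $\kappa = 2$.

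For the Student's $t$ model, we can complete Result (b) into a two-sided bound.

\begin{Theorem}\label{thm:rate}
Let $f$ be a Student's $t$ PDF and suppose that Assumptions~\ref{ass:prior} and \ref{ass:number} hold. Uniformly over all configurations with nonzero outlying responses,
\[
 \TV \asymp \min\left\{1,\ \Delta + A_1\|\bxi\| + A_2\delta^2\right\}, \qquad\text{where}\quad \bxi = \sum_{i \in \Os}\frac{\bx_i}{y_i}, \quad A_k = \int_1^{2/\delta} r^{k-1-\kappa}\dd r.
\]
In particular, $\TV \asymp \min\{1, \Delta + \|\bxi\| + \delta^2\}$ when $\kappa > 2$.
\end{Theorem}

Consider the paths of \citet{gagnon2025}, with fixed covariates and $y_i = \pm(a_i + b_i\omega)$, the signs being fixed. Then $\delta \asymp 1/\omega$, and $\Delta \lesssim \omega^{-\kappa} \lesssim A_2\delta^2$ by Corollary~\ref{cor:leverage}. Let $k = 1$ if $\sum_{i \in \Os}\operatorname{sign}(y_i)\bx_i/b_i \ne \mathbf{0}$, and $k = 2$ otherwise. Theorem~\ref{thm:rate} gives $\TV \asymp \omega^{-\min\{\kappa, k\}}$, with an extra factor $\log\omega$ when $\kappa = k$.

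\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first state three estimates that contain Result (a). From them we derive Results (b), (c) and (d). We then prove the estimates, which is the main part of the work.

Using Assumption~\ref{ass:number}, fix $\gamma > \alpha + 1$ such that
\begin{equation}\label{eq:gamma}
 \gamma\ell < N \qquad\text{and}\qquad \gamma(\ell - 1) < (\alpha+1)\ell.
\end{equation}
Completing the square gives, for every $S \subset \Os$,
\begin{equation}\label{eq:square}
 Q_S(\bu) := \|\bu\|^2 + \sum_{i \in S}(\bz_i^T\bu)^2 = s_S^2t^2 + (\btheta - t\bbeta_S)^T\bV_S^{-1}(\btheta - t\bbeta_S).
\end{equation}
Let $E_S = \{\bu \in H : Q_S(\bu) \le 1\}$. This is a convex subset of the unit half-ball $B := E_\varnothing$, on which $h \asymp 1$. Since $\bz_j^T\bu = t(y_j - \bx_j^T\bbeta_S) - \bx_j^T(\btheta - t\bbeta_S)$, the Cauchy--Schwarz inequality and its equality case give
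\begin{equation}\label{eq:sup}
 d_{j,S} = \sup_{\bu \in E_S}|\bz_j^T\bu|.
\end{equation}
Hence $d_{j,S} \le \|\bz_j\|$ for all $j$, and $d_{j,S} \le 1$ for $j \in S$.

For a singleton, $\det(\bV_{\{i\}})^{1/2} = 1/L_i$ and $s_{\{i\}} = (1 + \|\bz_i\|^2)^{1/2}/L_i$, so that $\delta = \max_i 1/s_{\{i\}}$. By Lemma~\ref{lem:f}(i),
\begin{equation}\label{eq:delta}
 \Delta \ge \max_{i \in \Os}\frac{1}{L_i\,s_{\{i\}}^N\,f(\|\bz_i\|)} \gtrsim \delta^{N-1}.
\end{equation}
Note that $N > 1$ by Assumption~\ref{ass:number}.

Let $G = \{\delta R \le 1/4\}$, where $R = \sigma + \|\bbeta\| = (1 + \|\btheta\|)/t$, and write $I(A) = \int_A t^{N-1}hF\dd\bu$. The three estimates are
\begin{align}
 I(E_S) &\gtrsim W_S \quad\text{for all } S \subset \Os, \label{eq:lower}\\
 I(H) &\lesssim (1 + \Delta)W_\varnothing, \label{eq:upper}\\
 I(G^{\mathsf{c}}) &\lesssim \Delta W_\varnothing. \label{eq:bad}
\end{align}
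As $m(\by) = I(H)$, Result (a) follows from \eqref{eq:lower} and \eqref{eq:upper}.

\paragraph{Result (b).}
Let $\eta$ be the supremum of $|P(A) - P_\infty(A)|$ over convex Borel sets $A \subset H$. We prove the stronger bound
\begin{equation}\label{eq:eta}
 \eta \gtrsim \Delta/(1 + \Delta).
\end{equation}
The idea is that $P$ and $P_\infty$ scale differently on $E_S$. Let $S \ne \varnothing$, $0 < \epsilon \le 1$ and $\bu \in E_S$. Replacing $\bu$ by $\epsilon\bu$ multiplies a factor of $F$ by at most $f(0)/f(1)$ if its index is in $S$. There are at most $\ell - 1$ other factors, so Lemma~\ref{lem:f}(ii) gives $F(\epsilon\bu) \lesssim \epsilon^{-\gamma(\ell-1)}F(\bu)$. A change of variables in \eqref{eq:densities} yields
\[
 P(\epsilon E_S) \le C\epsilon^{N+p-\gamma(\ell-1)}P(E_S), \qquad P_\infty(\epsilon E_S) \ge c\,\epsilon^{\kappa+p}P_\infty(E_S),
\]
with $c, C > 0$ independent of $\epsilon$ and of the configuration. By \eqref{eq:gamma}, $N - \gamma(\ell-1) > \kappa$. We can thus fix $\epsilon$ such that $C\epsilon^{N+p-\gamma(\ell-1)} \le \lambda/2$, where $\lambda = c\,\epsilon^{\kappa+p}$. Then
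\[
 \eta \ge P_\infty(\epsilon E_S) - P(\epsilon E_S) \ge \lambda\{P(E_S) - \eta\} - \lambda P(E_S)/2.
\]
Hence $\eta \gtrsim P(E_S) \gtrsim W_S/\{(1 + \Delta)W_\varnothing\}$ by \eqref{eq:lower} and \eqref{eq:upper}. Summing over $1 \le |S| \le p$ gives \eqref{eq:eta}.

\paragraph{Result (c).}
Assume (i). Then $\delta \to 0$ by \eqref{eq:delta}. When $\delta \le 1/2$, the definition of $\delta$ and Lemma~\ref{lem:f}(ii) give
\begin{equation}\label{eq:small}
 L_i \le 2\delta|y_i| \quad (i \in \Os), \qquad W_\varnothing \asymp \prod_{i \in \Os} f(y_i).
\end{equation}
So $I(G^{\mathsf{c}})/\prod_i f(y_i) \to 0$ by \eqref{eq:bad}. On $G$, we have $|\bx_i^T\bbeta| \le |y_i|/2$, and thus $|\bz_i^T\bu| \ge t|y_i|/2$. By Lemma~\ref{lem:f}(ii),
\begin{equation}\label{eq:dominate}
 F(\bu)\Big/\prod_{i \in \Os} f(y_i) \lesssim \max\{1, t^{-\gamma\ell}\} \quad\text{on } G.
\end{equation}
The right-hand side is integrable against $t^{N-1}h$ because $\gamma\ell < N$. Since $\ind_G \to 1$ pointwise, dominated convergence and \eqref{eq:pointwise} give $I(G)/\prod_i f(y_i) \to m(\by_{\Oc})$. This proves (ii).

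Next, (ii) implies (iii) by \eqref{eq:densities} and \eqref{eq:pointwise}, (iii) implies (iv) by Scheff\'e's lemma, and (iv) implies (v). For the last implication, we use the theorem of \citet{rao1962}: if probability measures on a Euclidean space converge weakly to an absolutely continuous probability measure, then the convergence is uniform over convex Borel sets. Applied to the laws of $\bu$, it shows that (v) implies $\eta \to 0$. Then (i) follows from \eqref{eq:eta}.

\paragraph{Result (d).}
On $B$, we have $F \ge W_\varnothing$. By \eqref{eq:upper}, both densities in \eqref{eq:densities} are therefore $\gtrsim t^{N-1}/(1 + \Delta)$ on $B$. Hence $1 - \TV \gtrsim 1/(1 + \Delta)$, and $\TV \to 1$ forces $\Delta \to \infty$.

Conversely, let $\Delta \to \infty$ and $0 < \epsilon < 1$. On $A = \{\bu \in H : |\bz_i^T\bu| \ge \epsilon\|\bz_i\| \text{ for all } i \in \Os\}$, we have $F \lesssim \epsilon^{-\gamma\ell}W_\varnothing$. So $P(A) \to 0$ by Result (a). The complement of $A$ lies in at most $\ell$ slabs of width $2\epsilon$. Since $P_\infty$ is a fixed absolutely continuous probability measure, its mass on such a slab tends to $0$ with $\epsilon$, uniformly in the direction of the slab. Thus $\TV \to 1$.

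\paragraph{The lower estimate \eqref{eq:lower}.}
By \eqref{eq:sup}, $F \ge f(1)^{|S|}\prod_{j \in \Os\setminus S} f(d_{j,S})$ on $E_S$. By \eqref{eq:square}, the map $\bu \mapsto (s_St, \bV_S^{-1/2}(\btheta - t\bbeta_S))$ sends $E_S$ onto $B$. Hence
\[
 \int_{E_S} t^{N-1}\dd\bu = s_S^{-N}\det(\bV_S)^{1/2}\int_B t^{N-1}\dd\bu,
\]
and \eqref{eq:lower} follows.

\paragraph{A bound at fixed scale.}
Set $C_p = \sqrt2 + p^{3/2}$ and
\[
 \phi_S(t) = \prod_{j \in \Os\setminus S} f\left(t|y_j - \bx_j^T\bbeta_S| + (\bx_j^T\bV_S\bx_j)^{1/2}\right).
\]
The key step is to show that, uniformly in $0 < t \le 1$,
\begin{equation}\label{eq:slice}
 \int_{\|\btheta\| \le 1} F(t, \btheta)\dd\btheta \lesssim \sum_{S \subset \Os,\ |S| \le p}\ind\{ts_S \le C_p\}\det(\bV_S)^{1/2}\phi_S(t).
\end{equation}
To do so, we assign to each $\btheta$ a basis of maximal volume. This is the classical device behind Auerbach's lemma and barycentric spanners \citep{awerbuch2008}. Here we apply it to covariates weighted by their residuals.

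Fix $\bu = (t, \btheta)$ with $t \le 1$ and $\|\btheta\| \le 1$, and let $w_i = 1 + |\bz_i^T\bu|$. From the family
\[
 \be_1, \ldots, \be_p, \qquad \bx_i/w_i \quad (i \in \Os),
\]
select $p$ vectors whose determinant is largest in absolute value, breaking ties in a fixed order. They form a basis. Let them be $\bx_i/w_i$, $i \in S$, and $\be_k$, $k \in J$, where $|S| + |J| = p$. By Cramer's rule, every vector of the family is a combination of the selected ones with coefficients in $[-1, 1]$. Consequently, for $\bv \in \re^p$,
\begin{equation}\label{eq:cramer}
 \left.\begin{array}{ll} |\bx_i^T\bv| \le w_i & (i \in S)\\ |v_k| \le 1 & (k \in J)\end{array}\right\}
 \quad\Longrightarrow\quad
 \left\{\begin{array}{ll} |\bx_j^T\bv| \le pw_j & (j \in \Os)\\ |v_k| \le p & (1 \le k \le p).\end{array}\right.
\end{equation}
We draw three consequences from this selection.

First, every $\bv$ with $\bv^T\bV_S^{-1}\bv \le 1$ satisfies the hypothesis of \eqref{eq:cramer}. Maximizing $|\bx_j^T\bv|$ over these vectors gives
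\begin{equation}\label{eq:lev}
 (\bx_j^T\bV_S\bx_j)^{1/2} \le pw_j \qquad (j \in \Os).
\end{equation}

Second, let $\bv$ solve $\bx_i^T\bv = \bz_i^T\bu$ for $i \in S$ and $v_k = 0$ for $k \in J$. Then \eqref{eq:cramer} applies. The point $\bu' = (t, \btheta + \bv)$ has $\bz_i^T\bu' = 0$ for $i \in S$, so $Q_S(\bu') = \|\bu'\|^2 \le C_p^2$. By \eqref{eq:square} and \eqref{eq:lev},
\[
 ts_S \le C_p \qquad\text{and}\qquad |\bx_j^T(\btheta + \bv - t\bbeta_S)| \le C_p\,pw_j.
\]
It follows that
\[
 t|y_j - \bx_j^T\bbeta_S| = \big|\bz_j^T\bu - \bx_j^T\bv + \bx_j^T(\btheta + \bv - t\bbeta_S)\big| \le (1 + p + pC_p)w_j.
\]
Combining this with \eqref{eq:lev} and Lemma~\ref{lem:f}(iii), we obtain
\begin{equation}\label{eq:factor}
 F(\bu) \lesssim \ind\{ts_S \le C_p\}\,\phi_S(t)\prod_{i \in S} f(ty_i - \bx_i^T\btheta).
\end{equation}

Third, let $D_{S,J}$ be the absolute determinant of the unweighted vectors $\bx_i$, $i \in S$, and $\be_k$, $k \in J$. Maximality and $w_i \ge 1$ give, for $S' \subset S$ and $|J'| = p - |S'|$,
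\[
 D_{S',J'} \le D_{S,J}\prod_{i \in S\setminus S'} w_i^{-1} \le D_{S,J}.
\]
By the Cauchy--Binet formula, $\det(\bV_S^{-1})$ is the sum of $D_{S',J'}^2$ over these pairs, of which there are at most $4^p$. Hence
\begin{equation}\label{eq:det}
 D_{S,J}^{-1} \le 2^p\det(\bV_S)^{1/2}.
\end{equation}

Now fix $t$ and partition $\{\|\btheta\| \le 1\}$ into finitely many Borel sets according to the selected pair $(S, J)$. On each nonempty set, integrate \eqref{eq:factor} in the variables $ty_i - \bx_i^T\btheta$, $i \in S$, and $\theta_k \in [-1, 1]$, $k \in J$. Because $f$ integrates to $1$, the product over $S$ contributes at most $2^{|J|}/D_{S,J}$. With \eqref{eq:det}, this proves \eqref{eq:slice}.

\paragraph{The upper estimates \eqref{eq:upper} and \eqref{eq:bad}.}
For $t \le T$, each argument of $f$ in $\phi_S(t)$ is at least $t/T$ times its value at $T$. So $\phi_S(t) \lesssim (t/T)^{-\gamma\ell}\phi_S(T)$ by Lemma~\ref{lem:f}(ii). For $t \ge T$, we have $\phi_S(t) \le \phi_S(T)$. Since $\gamma\ell < N$, for any fixed $C \ge 1$,
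\begin{equation}\label{eq:tint}
 \int_0^{CT} t^{N-1}\phi_S(t)\dd t \lesssim T^N\phi_S(T) \qquad (T > 0).
\end{equation}
Take $T = 1/s_S$ and note that $\phi_S(1/s_S) \le \prod_{j \in \Os\setminus S} f(d_{j,S})$. The term indexed by $S$ in \eqref{eq:slice}, integrated against $t^{N-1}\dd t$, is therefore $\lesssim W_S$. As $F$ is non-increasing along rays from the origin, Lemma~\ref{lem:radial} gives \eqref{eq:upper}.

The set $G^{\mathsf{c}} = \{t < 4\delta(1 + \|\btheta\|)\}$ is stable under $\bu \mapsto \epsilon\bu$ for $0 < \epsilon \le 1$. So Lemma~\ref{lem:radial} also applies to $F\ind_{G^{\mathsf{c}}}$. On $B \cap G^{\mathsf{c}}$, we have $t < 8\delta$. We use this restriction only in the term $S = \varnothing$ of \eqref{eq:slice}, to which we apply \eqref{eq:tint} with $T = \delta$:
\[
 I(G^{\mathsf{c}}) \lesssim \Delta W_\varnothing + \delta^N\prod_{j \in \Os} f(\delta|y_j| + \|\bx_j\|).
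\]
Choose $i$ with $\delta = 1/s_{\{i\}}$. The factor $j = i$ is $\lesssim 1/L_i = \det(\bV_{\{i\}})^{1/2}$ by Lemma~\ref{lem:f}(i). On $E_{\{i\}}$, we have $t \le \delta$ and $\|\btheta\| \le 1$, so \eqref{eq:sup} gives $d_{j,\{i\}} \le \delta|y_j| + \|\bx_j\|$. The last term of the display is thus $\lesssim W_{\{i\}} \le \Delta W_\varnothing$. This proves \eqref{eq:bad} and completes the proof. \qed

\section{Conclusion}\label{sec:conclusion}

For a class of priors that contains the normal--inverse-gamma family, the robustness of a heavy-tailed linear regression is decided by one explicit function of the outliers. The exponent $\kappa$ has three roles. Its sign determines whether a proper limit exists, its size determines which moments converge, and $\kappa/(N-1)$ is the critical exponent for the growth of the covariates in the worst case. In particular, diverging residuals do not guarantee rejection, even with log-Pareto tails.

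We have not tracked how the constants depend on $n$ and $p$, so $\Delta$ gives orders of magnitude and is not a calibrated diagnostic. The exact criterion also relies on Assumption~\ref{ass:prior}, and Proposition~\ref{prop:examples} does not cover the prior $1/\sigma$ when $\alpha = 0$. For priors under which $\bbeta$ is sub-exponential and independent of $\sigma$, Appendix~\ref{sec:alternative} gives only a sufficient condition. That condition already shows that the prior matters: with such a prior, the outliers in our opening example are rejected for every $c < 1$.

\begin{thebibliography}{99}\small

\bibitem[Andrade and O'Hagan(2011)]{andrade2011} Andrade, J. A. A. and O'Hagan, A. (2011) Bayesian robustness modelling of location and scale parameters. \textit{Scand. J. Stat.}, \textbf{38}, 691--711.

\bibitem[Arashi and Sadeghkhani(2026)]{arashi2026} Arashi, M. and Sadeghkhani, A. (2026) Sparse Bayesian multivariate regression with a decoupled outlier component. arXiv:2606.09307.

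\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008} Awerbuch, B. and Kleinberg, R. (2008) Online linear optimization and adaptive routing. \textit{J. Comput. System Sci.}, \textbf{74}, 97--114.

\bibitem[Bingham et al.(1987)]{bingham1987} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987) \textit{Regular Variation}. Cambridge University Press.

\bibitem[Dawid(1973)]{dawid1973} Dawid, A. P. (1973) Posterior expectations for large observations. \textit{Biometrika}, \textbf{60}, 664--667.

\bibitem[Desgagn\'e(2015)]{desgagne2015} Desgagn\'e, A. (2015) Robustness to outliers in location--scale parameter model using log-regularly varying distributions. \textit{Ann. Statist.}, \textbf{43}, 1568--1595.

\bibitem[Gagnon(2025)]{gagnon2025} Gagnon, P. (2025) Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.

\bibitem[Gagnon et al.(2020)]{gagnon2020} Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020) A new Bayesian approach to robustness against outliers in linear regression. \textit{Bayesian Anal.}, \textbf{15}, 389--414.

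\bibitem[Gagnon and Hayashi(2023)]{gagnon2023} Gagnon, P. and Hayashi, Y. (2023) Theoretical properties of Bayesian Student-$t$ linear regression. \textit{Statist. Probab. Lett.}, \textbf{193}, 109693.

\bibitem[Hamura et al.(2022)]{hamura2022} Hamura, Y., Irie, K. and Sugasawa, S. (2022) Log-regularly varying scale mixture of normals for robust regression. \textit{Comput. Statist. Data Anal.}, \textbf{173}, 107517.

\bibitem[Hamura et al.(2024)]{hamura2024} Hamura, Y., Irie, K. and Sugasawa, S. (2024) Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281.

\bibitem[Mizera and M\"uller(1999)]{mizera1999} Mizera, I. and M\"uller, C. H. (1999) Breakdown points and variation exponents of robust M-estimators in linear models. \textit{Ann. Statist.}, \textbf{27}, 1164--1177.

\bibitem[O'Hagan(1979)]{ohagan1979} O'Hagan, A. (1979) On outlier rejection phenomena in Bayes inference. \textit{J. R. Stat. Soc. Ser. B}, \textbf{41}, 358--367.

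\bibitem[O'Hagan and Pericchi(2012)]{ohagan2012} O'Hagan, A. and Pericchi, L. (2012) Bayesian heavy-tailed models and conflict resolution: a review. \textit{Braz. J. Probab. Stat.}, \textbf{26}, 372--401.

\bibitem[Olsen(1978)]{olsen1978} Olsen, R. J. (1978) Note on the uniqueness of the maximum likelihood estimator for the Tobit model. \textit{Econometrica}, \textbf{46}, 1211--1215.

\bibitem[Pe\~na et al.(2009)]{pena2009} Pe\~na, D., Zamar, R. and Yan, G. (2009) Bayesian likelihood robustness in linear models. \textit{J. Statist. Plann. Inference}, \textbf{139}, 2196--2207.

\bibitem[Pia and Vanhatalo(2026)]{pia2026} Pia, I. and Vanhatalo, J. (2026) On asymptotic outlier rejection in Bayesian mixed Poisson regression models under extreme target and covariate values. arXiv:2606.00231.

\bibitem[Ranga Rao(1962)]{rao1962} Ranga Rao, R. (1962) Relations between weak and uniform convergence of measures with applications. \textit{Ann. Math. Statist.}, \textbf{33}, 659--680.

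\bibitem[Rousseeuw and Leroy(1987)]{rousseeuw1987} Rousseeuw, P. J. and Leroy, A. M. (1987) \textit{Robust Regression and Outlier Detection}. Wiley.

\end{thebibliography}

\appendix

\section{Two lemmas}\label{sec:lemmas}

\begin{Lemma}\label{lem:f}
Suppose that Assumption~\ref{ass:f} holds, and fix $\gamma > \alpha + 1$ and $C \ge 1$. Then:
\begin{enumerate}
\item[(i)] $f(r) \lesssim 1/(1+r)$ for $r \ge 0$;
\item[(ii)] $f(\lambda r) \lesssim \lambda^{-\gamma}f(r)$ for $r \ge 0$ and $0 < \lambda \le 1$;
\item[(iii)] $f(r) \lesssim f(C(1+r))$ for $r \ge 0$;
\item[(iv)] if $r_k \to \infty$ and $\lambda_k \to \lambda > 0$, then $f(\lambda_kr_k)/f(r_k) \to \lambda^{-(\alpha+1)}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (i) holds because $f$ is bounded and $rf(r) \le \int_0^r f \le 1$. Potter's bound \citep[Theorem 1.5.6]{bingham1987} gives $r_0 > 0$ such that $f(r')/f(r) \le 2(r/r')^\gamma$ for $r \ge r' \ge r_0$. This is (ii) when $\lambda r \ge r_0$. If $r \le r_0$, then $f(\lambda r)/f(r) \le f(0)/f(r_0)$. If $\lambda r < r_0 < r$, then $f(\lambda r) \lesssim f(r_0) \le 2(r/r_0)^\gamma f(r) \le 2\lambda^{-\gamma}f(r)$. Part (iii) follows from positivity when $r \le 1$, and from (ii) and $C(1+r) \le 2Cr$ when $r > 1$. For (iv), bound $f(\lambda_kr_k)$ between $f((\lambda + \epsilon)r_k)$ and $f((\lambda - \epsilon)r_k)$ for large $k$, and let $\epsilon \to 0$.
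\end{proof}

\begin{Lemma}\label{lem:radial}
Suppose that Assumption~\ref{ass:prior} holds. Let $\Phi \ge 0$ be measurable on $H$, with $\Phi(\lambda\bu) \le \Phi(\bu)$ for all $\lambda \ge 1$. Then $\int_H t^{N-1}h\Phi\dd\bu \lesssim \int_B t^{N-1}\Phi\dd\bu$, with a constant independent of $\Phi$.
\end{Lemma}

\begin{proof}
By scaling, $\int_{2^kB} t^{N-1}\Phi\dd\bu \le 2^{k(N+p)}\int_B t^{N-1}\Phi\dd\bu$. The function $h$ is bounded on $B$, and $h \lesssim 2^{-kK}$ on $2^kB \setminus 2^{k-1}B$ for $k \ge 1$. The resulting series converges because $K > N + p$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:leverage} and \ref{cor:moments}}

\begin{proof}[Proof of Corollary~\ref{cor:leverage}]
Suppose that $L_j \le L$ and $|y_j| \ge \omega$ for all $j \in \Os$. Let $S \ne \varnothing$, $i \in S$ and $s = s_S$. Since $E_S \subset E_{\{i\}}$ and $\sup_{E_S} t = 1/s_S$, we have $s \ge s_{\{i\}}$, and so $sL \ge \omega$. Since $\|\bbeta_S\| \le s$, we also have $|y_j| \le s(d_{j,S} + \|\bx_j\|)$. Therefore
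\begin{equation}\label{eq:zj}
 1 + \|\bz_j\| \lesssim sL(1 + d_{j,S}) \qquad (j \in \Os).
\end{equation}
Recall that $d_{j,S} \le 1$, and hence $f(d_{j,S}) \asymp 1$, for $j \in S$.

(a) By \eqref{eq:zj} and Lemma~\ref{lem:f}(ii)--(iii), $f(d_{j,S})/f(\|\bz_j\|) \lesssim (sL)^\gamma$. As $\det\bV_S \le 1$, we get $W_S/W_\varnothing \lesssim L^N(sL)^{\gamma\ell-N} \le L^N\omega^{\gamma\ell-N}$. This tends to $0$ when $L$ is fixed and $\omega \to \infty$.

(b) For $r \ge 1$, let $\psi(r) = r^{\alpha+1}\{\log(\mathrm{e}+r)\}^\rho$. Then $\psi(r)/r$ is non-decreasing and $\psi(rr') \lesssim \psi(r)\psi(r')$. Also, $1/f(r) \asymp \psi(1+r)$ for $r \ge 0$. By \eqref{eq:zj}, $f(d_{j,S})/f(\|\bz_j\|) \lesssim \psi(sL)$ for every $j$.

For the index $i$, we gain a factor $1/L$. Taking determinants of the two forms in \eqref{eq:square} gives $s^2/\det\bV_S \ge 1 + \|\bz_i\|^2$. Since $1 + \|\bz_i\| \lesssim sL$,
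\[
 \frac{\det(\bV_S)^{1/2}}{f(\|\bz_i\|)} \lesssim s\,\frac{\psi(1 + \|\bz_i\|)}{1 + \|\bz_i\|} \lesssim \frac{\psi(sL)}{L}.
\]
Consequently,
\[
 \frac{W_S}{W_\varnothing} \lesssim \frac{\psi(sL)^\ell}{Ls^N} = \frac{L^{N-1}\{\log(\mathrm{e}+sL)\}^{\rho\ell}}{(sL)^\kappa} \lesssim \frac{L^{N-1}\{\log(\mathrm{e}+\omega)\}^{\rho\ell}}{\omega^\kappa},
\]
where the last step uses $\kappa > 0$ and $sL \ge \omega$.

If all outliers coincide with $L_i = L$ and $|y_i| = \omega$, then $d_{j,\{i\}} \le 1$ for every $j$, $s_{\{i\}} \asymp \omega/L$ and $\|\bz_j\| \asymp \omega$. Thus $W_{\{i\}}/W_\varnothing \asymp L^{-1}(L/\omega)^N\psi(\omega)^\ell$, which is the right-hand side of \eqref{eq:threshold}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
We have $1 + R = \sigma(1 + t + \|\btheta\|)$. So the prior $(1+R)^q\pi$ satisfies Assumptions~\ref{ass:prior} and \ref{ass:number} with $N - q$, $K - q$ and $(1 + t + \|\btheta\|)^qh$ in place of $N$, $K$ and $h$. Its index is $\Delta_q \ge \Delta$. The ratio of its marginal likelihood to $m(\by)$ is $\E[(1+R)^q \mid \by]$, so the first claim follows from Theorem~\ref{thm:main}(a).

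If $\Delta_q \to 0$, Theorem~\ref{thm:main}(c) applies to both priors. Statement (ii) shows that $\E[(1+R)^q \mid \by]$ converges to the corresponding moment of $P_\infty$. Statement (iv) for the new prior then gives the weighted convergence. Conversely, the weighted convergence implies (iv) for the new prior, and hence $\Delta_q \to 0$. The last claim is Corollary~\ref{cor:leverage}(a) for the new prior.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

Let $\delta_0 \le 1/12$ be a positive constant, to be chosen below. If $\Delta > 1$ or $\delta > \delta_0$, both sides are of order $1$ by Theorem~\ref{thm:main}(b) and \eqref{eq:delta}. We therefore assume that $\Delta \le 1$ and $\delta \le \delta_0$.

Write $\E_\infty$ for expectation under $P_\infty$. Since $f(r) \propto (\nu + r^2)^{-(\nu+1)/2}$, the density of $P$ with respect to $P_\infty$ is $\Lambda/Z$, where
\[
 \Lambda = \prod_{i \in \Os}\left\{\Big(1 - \frac{\bx_i^T\bbeta}{y_i}\Big)^2 + \frac{\nu\sigma^2}{y_i^2}\right\}^{-(\nu+1)/2}, \qquad Z = \E_\infty\Lambda.
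\]
By \eqref{eq:small}, $W_\varnothing \asymp \prod_i|y_i|^{-(\nu+1)}$, so that $\E_\infty[\Lambda\ind_A] \asymp I(A)/W_\varnothing$ for every Borel set $A$. Theorem~\ref{thm:main}(a) and \eqref{eq:bad} give
\begin{equation}\label{eq:Z}
 Z \asymp 1, \qquad \TV \asymp \E_\infty|\Lambda - Z|, \qquad \E_\infty[\Lambda\ind_{G^{\mathsf{c}}}] \lesssim \Delta.
\end{equation}

On $G$, both $|\bx_i^T\bbeta/y_i|$ and $\sigma/|y_i|$ are at most $2\delta R \le 1/2$. A Taylor expansion gives $\log\Lambda = U + O(\delta^3R^3)$, with
\[
 U(\bbeta, \sigma) = (\nu+1)\Big\{\bxi^T\bbeta + \frac12\sum_{i \in \Os}\frac{(\bx_i^T\bbeta)^2 - \nu\sigma^2}{y_i^2}\Big\}.
\]
Let $g(r) = \|\bxi\|r + \delta^2r^2$. Since $\|\bxi\| \le 2\ell\delta$, we have $|U| \lesssim g(R) \lesssim \delta R$ on $G$. Exponentiating,
\begin{equation}\label{eq:taylor}
 |\Lambda - 1 - U| \lesssim \delta R\,g(R) \quad\text{on } G,
\end{equation}
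with a constant independent of $\delta_0$.

\paragraph{Upper bound.}
Because $K > \kappa + p$,
\[
 P_\infty(R > r) \lesssim r^{-\kappa}\int_{\re^p}(1 + \|\btheta\|)^{\kappa-K}\dd\btheta \lesssim r^{-\kappa}.
\]
Hence $\E_\infty[R^k\ind_G] \lesssim 1 + A_k \lesssim A_k$ for $k = 1, 2$, and $P_\infty(G^{\mathsf{c}}) \lesssim \delta^\kappa \lesssim A_2\delta^2$. Using \eqref{eq:Z}, \eqref{eq:taylor} and $|Z - 1| \le \E_\infty|\Lambda - 1|$,
\[
 \TV \lesssim \E_\infty|\Lambda - 1| \lesssim \E_\infty[g(R)\ind_G] + \Delta + P_\infty(G^{\mathsf{c}}) \lesssim \Delta + A_1\|\bxi\| + A_2\delta^2.
\]

\paragraph{Lower bound.}
For $r \in \{1, 2, 4, \ldots\}$ with $r \le \delta_0/\delta$, let $G_r = \{(\bbeta, \sigma) : \|\bbeta\| \le r,\ r \le \sigma < 2r\}$. These sets are disjoint and contained in $G$. On $G_r$, we have $h \asymp 1$, so the density of $P_\infty$ in the variables $(\bbeta, \sigma)$ is of order $r^{-\kappa-p-1}$. Therefore
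\[
 \E_\infty[|\Lambda - Z|\ind_{G_r}] \asymp r^{-\kappa}\int_{G_1}|\Lambda(r\bbeta, r\sigma) - Z|\dd\bbeta\dd\sigma.
\]
In the polynomial $1 - Z + U(r\bbeta, r\sigma)$, the absolute values of the coefficients of the monomials $\beta_k$, $\beta_k^2$ and $\sigma^2$ have sum
\[
 \gtrsim r\|\bxi\| + r^2\sum_{i \in \Os} L_i^2/y_i^2 \ge g(r).
\]
All norms on the space of polynomials of degree at most $2$ are equivalent. The $L^1(G_1)$ norm of this polynomial is thus at least $c\,g(r)$, with $c > 0$ independent of $Z$ and $\delta_0$. By \eqref{eq:taylor}, its $L^1(G_1)$ distance to $\Lambda(r\bbeta, r\sigma) - Z$ is at most $C\delta_0\,g(r)$. Choose $\delta_0 \le c/(2C)$. Summing over the dyadic values of $r$ gives
\[
 \TV \gtrsim \sum_r r^{-\kappa}g(r) \asymp A_1\|\bxi\| + A_2\delta^2.
\]
Theorem~\ref{thm:main}(b) supplies the remaining term $\Delta$. \qed

\section{Alternative to Assumption~\ref{ass:prior}}\label{sec:alternative}

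Appendix D of \citet{gagnon2025} treats priors under which $\bbeta$ is sub-exponential and independent of $\sigma$. The tail-bound argument given there extends to moving covariates as follows.

\begin{Proposition}
Suppose that Assumption~\ref{ass:f} holds and that $|\Oc| > \alpha|\Os|$. Suppose that the prior is proper, with $\bbeta$ and $\sigma$ independent, $\E[\sigma^{-n}] < \infty$ and $\mathbb{P}(\|\bbeta\| > r) \lesssim \mathrm{e}^{-cr}$ for some $c > 0$. If $\delta\log(2 + \max_{i \in \Os}|y_i|) \to 0$, then statements (ii)--(v) of Theorem~\ref{thm:main}(c) hold.
\end{Proposition}

\begin{proof}
We have $\delta \to 0$. Choose $\gamma > \alpha + 1$ with $\gamma\ell < n$, and write $m(\by)/\prod_{i \in \Os} f(y_i)$ as an integral over $(\bbeta, \sigma)$. On $\{\|\bbeta\| \le 1/(4\delta)\}$, the argument for \eqref{eq:dominate} bounds the integrand by a constant times
\[
 \pi(\bbeta, \sigma)\,\sigma^{-n}\max\{1, \sigma^{\gamma\ell}\} \le \pi(\bbeta, \sigma)(\sigma^{-n} + 1).
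\]
By \eqref{eq:pointwise} and dominated convergence, this part tends to $m(\by_{\Oc}) < \infty$. Since $f$ is bounded and $1/f(y) \lesssim |y|^\gamma$ for $|y| \ge 1$, the remaining part is
\[
 \lesssim \E[\sigma^{-n}]\,\mathrm{e}^{-c/(4\delta)}\max_{i \in \Os}|y_i|^{\gamma\ell} \to 0.
\]
This proves (ii), and (iii)--(v) follow from \eqref{eq:pointwise} and Scheff\'e's lemma.
\end{proof}

\end{document}
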